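# Squared Family MDPs with Spectral Features and Weight Decay Have No Bad Local Maxima at Rank Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared families give transition models whose likelihood is easy to evaluate. That likelihood is not concave, and the existing regret analysis assumes its global maximiser. We show when a local maximiser is enough. Consider a self-normalised likelihood with fixed spectral features, such as Fourier or Hermite features, and frequency-dependent weight decay. Suppose the true transition density has finite energy and is bounded above and away from zero. Then, at every rank $m\ge3$, the error of every second-order stationary point of the population objective vanishes as the feature set grows. The rank does not depend on the dimension or the number of features. The statement fails at rank two, and it fails without weight decay.

For Fourier features in $d$ variables and adaptively collected data with action densities bounded above and below, every such point of the empirical objective has squared Hellinger error $\tilde O(T^{-2\alpha/(2\alpha+d)})$ for $C^\alpha$ transitions. Here rank three suffices for $\alpha=1$, and a dimension-free rank suffices for each integer $\alpha$. Given a planner, this yields sublinear regret against the same class of stochastic policies using only local optimisation.

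## 1 Introduction

Many guarantees in model-based reinforcement learning (RL) assume an oracle for maximum likelihood estimation (MLE) (Agarwal et al., 2020; Uehara et al., 2021). Implementing the oracle requires evaluating the likelihood and then maximising it.

Squared Family MDPs (Anonymous, 2027) settle the first task. The transition density is a squared norm, and its normaliser has a closed form. The second task remains. The regret analysis of that paper uses a global maximiser at rank one, whereas its practical algorithm, RESNEF, takes gradient steps at rank four or eight. Lifting to matrices of unrestricted rank can restore concavity, but it squares the number of parameters.

We ask whether a fixed rank can make every local maximum accurate, however many features are used. Three results answer this question for transition densities bounded above and away from zero.

- **A sharp rank condition.** With eigenfunction features of any reversible Markov process and the matching weight decay, every second-order stationary point of the population objective is accurate at every rank $m\ge3$ (Theorem 4.5). This is false at rank two (Proposition 4.6).
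- **The role of weight decay.** Without it, Fourier features admit second-order stationary points that ignore the action completely. These persist at arbitrarily large widths, for every even rank below twice the state dimension (Proposition 4.7).
- **Finite samples and regret.** On a torus, under exploratory policies, all second-order stationary points attain the usual minimax rate up to a logarithm (Theorem 5.2). The required rank is three for $C^1$ transitions and is independent of dimension and sample size for smoother ones. Greedy control then has sublinear regret against these policies (Corollary 5.3).

The hidden features are fixed throughout, as in the frozen-feature variant of RESNEF.

## 2 Related Works

**Squared models.** Penalised estimation of a root density goes back to Good & Gaskins (1971). Tsuchida et al. (2023; 2025) develop squared families. Marteau-Ferey et al. (2020) obtain convex problems by optimising over a full positive semidefinite matrix.

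**Low-rank landscapes.** Our parameterisation is a Burer–Monteiro factorisation. Generic exactness results need a rank of the order of the square root of the number of constraints (Boumal et al., 2016). At fixed rank, Mei et al. (2017) bound the gap for MaxCut-type problems by $O(1/m)$. McRae (2025; 2026) proves second-order inequalities for matrix sensing and obtains recovery at small rank under conditioning assumptions on the measurements. We impose no such assumption.

Legat et al. (2023) show that two squares give a benign least-squares landscape for univariate polynomials. Blekherman et al. (2024) find spurious stationary points in several variables. For the likelihood, we show that weight decay gives a constant-rank guarantee in every dimension.

**Maps into spheres.** Our starting idea is to sum the second variation over the columns of $I-uu^\top$, where $u$ is a unit vector field. It comes from the instability theory of harmonic maps (Leung, 1982). It also underlies benign landscapes for synchronisation, where the same threshold of three appears (Markdahl et al., 2018; McRae & Boumal, 2024). In our problem the length of the field is being estimated and may vanish. Moreover, these test directions lie outside the feature space, and the objective is random. The proofs address these three obstacles.

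## 3 Preliminaries

### 3.1 Markov Decision Processes (MDPs)

We consider $K$ episodes of length $H$, with known rewards in $[0,1]$. Write $x=(s,a)$ and $z=(x,s')\in\mathcal Z$. Fix a product probability measure $\mu=\mu_X\otimes\mu_S$ on $\mathcal Z$, and let $p^*(x,\cdot)$ be the transition density with respect to $\mu_S$.

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the $L^2(\mu)$ norm. We write $\nu[h]=\int h\,d\nu$. The squared Hellinger distance is $\mathrm{SH}(p:q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu_S$, and $\mathrm{TV}^2\le2\,\mathrm{SH}$.

### 3.2 Squared Families

Let $\mathcal F\subset L^2(\mu)$ be the span of finitely many real features, and fix a floor $\epsilon>0$. A model of rank $m$ is a field $F\in\mathcal F^m$, with transition density

$$P_F(s'\mid x)=\frac{|F(x,s')|^2+\epsilon}{z_F(x)},\qquad z_F(x)=\int|F(x,s')|^2\,\mu_S(ds')+\epsilon .$$

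For product features, $F(x,s')=Y(x)\xi(s')$ with a matrix $Y(x)$ of $m$ rows. This is the form used by RESNEF. We abbreviate $\mathrm{SH}_F(x)=\mathrm{SH}(P_F(\cdot\mid x):p^*(x,\cdot))$.

## 4 Local Maxima of Squared Family Likelihoods

### 4.1 Definitions and Assumptions

Let $\mathcal E$ be a positive semidefinite quadratic form, summed over entries for vector or matrix fields. For probability measures $\hat\mu,\tilde\mu$ on $\mathcal Z$ and $\lambda\ge0$, define

$$J(F)=\hat\mu\big[\log(|F|^2+\epsilon)\big]-\tilde\mu\big[|F|^2\big]-\lambda\mathcal E(F).\tag{1}$$

The **empirical objective** uses $\hat\mu=\frac1T\sum_t\delta_{z_t}$ and $\tilde\mu=\frac1T\sum_t\delta_{x_t}\otimes\mu_S$. Up to a constant, its first two terms average $\log P_F(s_t'\mid x_t)+\log z_F(x_t)-z_F(x_t)$. This is the log-likelihood with a soft version of the constraint $z_F=1$.

The **population objective** for a design density $\rho(x)$ uses $\tilde\mu=\rho\mu$ and $\hat\mu=p^*\tilde\mu$.

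**Definition 4.1 (Second-order stationarity).** *A model $F$ is $\zeta$-stationary if, for every $G\in\mathcal F^m$,*

$$|DJ(F)[G]|\le\zeta\|G\|,\qquad D^2J(F)[G,G]\le\zeta\|G\|^2 .$$

Every local maximum is $0$-stationary.

**Assumption 4.2.** *The transition density satisfies $2\epsilon\le p^*\le B$.*

**Definition 4.3 (Spectral features).** *Let $(Z_t)$ be a stationary reversible Markov process with law $\mu$, a strongly continuous semigroup, and Dirichlet form*

$$\mathcal E(h)=\lim_{t\downarrow0}\tfrac1{2t}\,\mathbb E|h(Z_t)-h(Z_0)|^2 .$$

*The space $\mathcal F$ is spectral with cutoff $\Lambda$ if it is spanned by eigenfunctions of the generator and $\mathcal E(h)\ge\Lambda\|h\|^2$ for all $h\perp\mathcal F$.*

The penalty $\lambda\mathcal E$ is then weight decay in which each coefficient is weighted by its eigenvalue. Examples are Fourier features, spherical harmonics, graph Laplacian eigenvectors, and Hermite polynomials under a Gaussian base measure.

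### 4.2 Rank Three Suffices

We first record what holds for arbitrary features. The argument is of the kind used by Mei et al. (2017) and McRae (2025).

**Proposition 4.4.** *If $m\ge3$ and $F$ is $0$-stationary, then $J(F')-J(F)\le\log\frac m{m-2}$ for every model $F'$ of any rank on the same features.*

This bound does not improve with more features or more data. Our first theorem removes the fixed gap.

**Theorem 4.5 (Population landscape).** *Under Assumption 4.2, there is a constant $\kappa=\kappa(\epsilon,B)\ge1$ with the following property. Let $\mathcal F$ be spectral with cutoff $\Lambda$, and let $\rho\le B$ and $\lambda\ge\kappa/\Lambda$. For every $m\ge3$, every $0$-stationary point of the population objective satisfies*

$$\mathbb E_{x\sim\rho\mu_X}\,\mathrm{SH}_F(x)\le\frac{2B}{\epsilon^2}\,\lambda\,\mathcal E(p^*).$$

For example, take Hermite polynomials of degree below $k$ and $\lambda=\kappa/k$. The error is then $O(\mu[|\nabla p^*|^2]/k)$, with a constant independent of dimension. No lower bound on the design density is needed.

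The proof is in Appendix A. It tests the Hessian on the columns of

$$\sqrt{p^*-\epsilon}\;I-\frac{FF^\top}{|F|},$$

projected onto the features. The second term has at most twice the energy of $F$, while the first-order condition supplies $m-1$ times that energy. This explains the condition $m\ge3$. The projection introduces an error, but it also removes high frequencies. The penalty saved on those frequencies pays for the error.

### 4.3 Failure at Rank Two and without Weight Decay

**Proposition 4.6 (Rank two).** *Let the state space be two disjoint circles, with one action and $p^*=\rho=1$. Let $\mathcal E(h)=\|\nabla h\|^2$, and let $\mathcal F$ span all eigenfunctions with eigenvalue below $\Lambda$. If $\epsilon\le1/2$ and $1/\Lambda\le\lambda\le1/8$, the population objective at rank two has a local maximum whose total variation error is at least $1/130$ at every state.*

The bound of Theorem 4.5 would be zero in this example.

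**Proposition 4.7 (No weight decay).** *Let the state space be the torus $(\mathbb R/2\pi\mathbb Z)^D$, let $\epsilon\le1/4$, and let $m\le2(D-1)$ be even. Let $\mathcal F$ be the tensor product of any feature space in $x$ containing the constants with the trigonometric polynomials in $s'$ of total degree at most $N\ge1$. Suppose*

$$p^*(x,s')=1+\beta(x)\cos s'_D,\qquad|\beta(x)|\le\tfrac1{2m}.$$

*For $\lambda=0$ and every $N$, the population objective has a $0$-stationary point whose model $P_F$ is uniform for all $x$.*

Thus at rank four, in three state dimensions, no number of these features rules out a second-order stationary point that ignores the action. Adding weight decay to the same Fourier model makes Theorem 4.5 apply.

## 5 Finite Samples and Regret

### 5.1 Estimation from Adaptive Data

Now let states and actions lie in tori, so that $\mathcal Z=(\mathbb R/2\pi\mathbb Z)^d$ with uniform $\mu$. Fix integers $\alpha,k\ge1$. Let $\mathcal F$ consist of the real trigonometric polynomials with frequencies in a symmetric set $\Omega\subset\mathbb Z^d$, and choose

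$$\{\omega\in\mathbb Z^d:|\omega|\le k\}\subseteq\Omega\subseteq[-dk,dk]^d,\qquad\mathcal E(h)=\sum_\omega|\omega|^{2\alpha}|\hat h(\omega)|^2,\qquad\lambda=\kappa k^{-2\alpha}.\tag{2}$$

**Assumption 5.1.** *We have $\|p^*\|_{C^\alpha}\le M$. Conditionally on the past, every initial state and every action has a density with values in $[\epsilon,B]$.*

Subject to this condition, the policies may depend on earlier data in any way.

**Theorem 5.2 (Empirical landscape).** *There is a rank $m_0=m_0(\alpha,\epsilon,B)$, equal to $3$ when $\alpha=1$, with the following property. Under Assumptions 4.2 and 5.1 and the choices (2), let $m\ge m_0$, $\zeta\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\zeta$-stationary point of the empirical objective on $T$ transitions satisfies*

$$\int\mathrm{SH}_F\,d\mu_X\le C'\left(k^{-2\alpha}+\frac{k^d\log(2k/\delta)}T+\zeta\right).$$

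*The constant $C'$ depends only on $\alpha,d,\epsilon,B,M$.*

Balancing the terms gives $\tilde O(T^{-2\alpha/(2\alpha+d)})$. Up to the logarithm, this is the usual minimax rate for an $\alpha$-smooth function of $d$ variables (Stone, 1982). The proof is in Appendix B.

Such points can be computed. With $n=\dim\mathcal F$, the third derivative of $J$ is $O((n/\epsilon)^{3/2})$. Also, $\|F\|_\infty^2\le2\tilde\mu[|F|^2]+8n\mathcal E(F)$ implies $J\le\log(2+8n/\lambda)$. Cubic regularisation (Nesterov & Polyak, 2006) therefore reaches a $\zeta$-stationary point in polynomially many steps.

### 5.2 Regret with Local Optimisation

Let $\mathcal C$ be the class of Markov policies whose action densities lie in $[\epsilon,B]$. Put $T=KH$ and $\ell=\log(3T/\delta)$.

> **Algorithm 1: Greedy control with a local likelihood fit**
>
> 1. Play the uniform policy in the first episode.
> 2. After each episode $j<K$:
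>    - Set $k=\lceil(jH/\ell)^{1/(2\alpha+d)}\rceil$, and use (2).
>    - Find any $T^{-1}$-stationary model $F$ of rank $m_0$ on all data so far.
>    - In the next episode, play a policy in $\mathcal C$ that is optimal for $P_F$.

**Corollary 5.3 (Regret bound).** *Under Assumptions 4.2 and 5.1, with probability at least $1-\delta$, the regret of Algorithm 1 against the best policy in $\mathcal C$ is at most*

$$C'H\,T^{1-\gamma}\ell^{\gamma},\qquad\gamma=\frac{\alpha}{2\alpha+d}.$$

## 6 Discussions

**Limitations.** We do not treat learned hidden weights, random features, or the likelihood without its self-normalising term. The statistical rate deteriorates with dimension, although the rank does not. Convex estimators can attain the same rate; our result concerns every second-order stationary point of the nonconvex objective. Corollary 5.3 assumes a planner and exploratory policies, and we do not claim that its regret rate is optimal. The smallest valid rank for $\alpha\ge2$ remains open.

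**Conclusions.** For bounded, positive, smooth transitions, spectral features and weight decay allow local optimisation to replace global MLE at constant rank. With a Dirichlet penalty, every rank from three onwards works, and rank two can fail.

## References

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

Anonymous. Squared Family MDPs: Provably efficient RL with tractable representations. Submitted to *ICLR*, 2027.

G. Blekherman, R. Sinn, M. Velasco, and S. Zhang. Spurious local minima in nonconvex sum-of-squares optimization. Preprint, 2024.

N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

I. J. Good and R. Gaskins. Nonparametric roughness penalties for probability densities. *Biometrika*, 1971.

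B. Legat, C. Yuan, and P. Parrilo. Low-rank univariate sum of squares has no spurious local minima. *SIAM Journal on Optimization*, 2023.

P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Mathematics 949, 1982.

J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the n-sphere. *IEEE Transactions on Automatic Control*, 2018.

U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.

A. McRae. Phase retrieval via overparametrized nonconvex optimization: Nonsmooth amplitude loss landscapes. Preprint, 2025.

A. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024.

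S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

R. Tsuchida, C. S. Ong, and D. Sejdinovic. Squared neural families: A new class of tractable density models. *NeurIPS*, 2023.

R. Tsuchida, J. Liu, C. S. Ong, and D. Sejdinovic. Squared families: Searching beyond regular probability models. arXiv:2503.21128, 2025.

M. Uehara, X. Zhang, and W. Sun. Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652, 2021.

## A Proofs of the Landscape Results

### A.1 Notations

Put

$$f=|F|,\qquad p=f^2+\epsilon,\qquad g=\sqrt{p^*-\epsilon},\qquad\Phi(F)=FF^\top/|F|,$$

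with $\Phi(0)=0$. Then $\sqrt\epsilon\le g\le\sqrt B$ and $\operatorname{Tr}\Phi(F)=|\Phi(F)|=f$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$, applied entrywise. Differentiating (1) gives

$$\tfrac12DJ(F)[G]=\hat\mu[F\cdot G/p]-\tilde\mu[F\cdot G]-\lambda\mathcal E(F,G),\tag{3}$$

$$\tfrac12D^2J(F)[G,G]=\hat\mu\left[\frac{|G|^2}p-\frac{2(F\cdot G)^2}{p^2}\right]-\tilde\mu[|G|^2]-\lambda\mathcal E(G).\tag{4}$$

We have $|\sqrt p-\sqrt{p^*}|\le|f-g|$. Normalising a vector at most doubles its distance from a unit vector. Hence

$$\mathrm{SH}_F(x)\le2\int(f-g)^2(x,s')\,\mu_S(ds').\tag{5}$$

### A.2 A Second-Order Inequality

For an $m\times m$ matrix $G$, define

$$R=G-gI+\Phi(F),\qquad W=|G|^2-(m-1)f^2 .$$

**Lemma A.1 (Pointwise bound).** *There is $C_1=C_1(\epsilon,B)\ge1$ such that, for $m\ge3$,*

$$W\left(\frac1p-\frac1{p^*}\right)-\frac{2|G^\top F|^2}{p^2}\ \ge\ \frac m{6B}(f-g)^2-C_1|R|^2 .$$

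*Proof.* First take $G=G^0:=gI-\Phi(F)$, so that $R=0$. Then $|G^0|^2=(m-1)g^2+(g-f)^2$ and $G^0F=(g-f)F$. The left side equals

$$\frac{(f-g)^2}{pp^*}\left[(m-2)(f+g)^2+2g^2+2fg-\frac{2f^2p^*}p\right].$$

If $f\le g$, then $f^2p^*/p\le g^2$. If $f\ge g$, then $f^2p^*/p\le p^*\le2g^2\le g^2+fg$. In both cases the bracket is at least $(m-2)(f+g)^2\ge(m-2)p$. The expression is therefore at least $m(f-g)^2/(3B)$.

Now let $G=G^0+R$ and $t=1/p-1/p^*$. We have

$$|t|\le\min\{\epsilon^{-1},\epsilon^{-3/2}|f-g|\},\qquad|G^0|\le\sqrt{mB}+|f-g|,\qquad f^2/p^2\le1/(4\epsilon).$$

Expanding the two squares shows that the left side changes by at most

$$C(\epsilon,B)\big(\sqrt m\,|f-g||R|+|R|^2\big).$$

Young's inequality completes the proof. □

**Lemma A.2.** *Define $\nu[h]=\hat\mu[h/p^*]-\tilde\mu[h]$. If $m\ge3$ and $F$ is $\zeta$-stationary, then every $G\in\mathcal F^{m\times m}$ satisfies*

$$\frac m{6B}\hat\mu[(f-g)^2]+\lambda\big((m-1)\mathcal E(F)-\mathcal E(G)\big)\le C_1\hat\mu[|R|^2]-\nu[W]+\zeta\big(\|G\|^2+m\|F\|\big).\tag{6}$$

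*Proof.* Sum (4) over the columns of $G$, and subtract $m-1$ times (3) in the direction $F$. Stationarity gives

$$\hat\mu\left[\frac Wp-\frac{2|G^\top F|^2}{p^2}\right]-\tilde\mu[W]+\lambda\big((m-1)\mathcal E(F)-\mathcal E(G)\big)\le\zeta\big(\|G\|^2+m\|F\|\big).$$

Substitute $\tilde\mu[W]=\hat\mu[W/p^*]-\nu[W]$ and apply Lemma A.1. □

**Lemma A.3 (Energy of the test field).** *For a Dirichlet form and any scalar function $h$,*

$$\mathcal E(\Phi(F))\le2\mathcal E(F),\qquad\mathcal E(hI-\Phi(F))\le2\mathcal E(F)+(m+1)\mathcal E(h).$$

*Proof.* For vectors $v,w$ at angle $\vartheta$, direct expansion gives

$$2|v-w|^2-|\Phi(v)-\Phi(w)|^2=(|v|-|w|)^2+2|v||w|(1-\cos\vartheta)^2 .$$

Write $\Delta$ for the increment between two points. The identity gives $|\Delta\Phi|^2\le2|\Delta F|^2-(\Delta f)^2$. Since $\operatorname{Tr}\Phi=f$,

$$|\Delta h\,I-\Delta\Phi|^2=m(\Delta h)^2-2\Delta h\,\Delta f+|\Delta\Phi|^2\le(m+1)(\Delta h)^2+2|\Delta F|^2 .$$

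Apply both inequalities to the pair $(Z_0,Z_t)$, take expectations, divide by $2t$, and let $t\downarrow0$. □

### A.3 Proof of Theorem 4.5

Set $\kappa=16C_1B^3$. We may assume $\mathcal E(p^*)<\infty$. The map $t\mapsto\sqrt{t-\epsilon}$ has derivative at most $1/(2\sqrt\epsilon)$ on $[2\epsilon,B]$, so $\mathcal E(g)\le\mathcal E(p^*)/(4\epsilon)$.

Take $G=\Pi G^0$, where $G^0=gI-\Phi(F)$. The entries of $R=G-G^0$ are orthogonal to $\mathcal F$. Since $\mathcal F$ is spectral,

$$\mathcal E(G^0)=\mathcal E(G)+\mathcal E(R).$$

Since $\hat\mu\le B^2\mu$, we also have

$$C_1\hat\mu[|R|^2]\le C_1B^2\,\mathcal E(R)/\Lambda\le\lambda\mathcal E(R).$$

For the population objective, $\nu=0$. Thus (6) and Lemma A.3 give

$$\frac m{6B}\hat\mu[(f-g)^2]+(m-1)\lambda\mathcal E(F)\le\lambda\mathcal E(G^0)\le2\lambda\mathcal E(F)+(m+1)\lambda\mathcal E(g).$$

For $m\ge3$, it follows that $\hat\mu[(f-g)^2]\le8B\lambda\mathcal E(g)$. Finally use $\tilde\mu\le\hat\mu/(2\epsilon)$ and (5). □

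### A.4 Proof of Proposition 4.4

Let $Q(h)=\tilde\mu[|h|^2]+\lambda\mathcal E(h)$ and $\theta=1-2/m$. For scalar $h\in\mathcal F$, sum (4) over $G=he_1,\dots,he_m$. Since $f^2\le p$, we obtain $\theta\hat\mu[h^2/p]\le Q(h)$. Summing over the coordinates of $F'$ gives $\theta\hat\mu[|F'|^2/p]\le Q(F')$.

Equation (3) gives $Q(F)=1-\epsilon\hat\mu[1/p]$. The inequality $\log t\le\theta t-1-\log\theta$ now yields

$$J(F')-J(F)\le\theta\hat\mu\left[\frac{|F'|^2+\epsilon}p\right]-1-\log\theta-Q(F')+Q(F)\le-\log\theta.\qquad\square$$

### A.5 Proof of Proposition 4.6

Identify $\mathbb R^2$ with $\mathbb C$, and let $y$ be the angle of the next state. Put $q=\lfloor(8\lambda)^{-1/2}\rfloor$ and $\theta=\lambda q^2\in[1/32,1/8]$. When the next state lies on the first circle, set

$$F=ce^{iqy},\qquad p=c^2+\epsilon=\frac1{1+\theta}.$$

On the second circle use the same formula with $q=\theta=0$. Since $q^2<\Lambda$, the field belongs to $\mathcal F^2$. Since $1/p-1=\lambda q^2$, expression (3) vanishes.

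Fix the current state, and write a perturbation as $G=(v+iw)e^{iqy}$ with $v,w$ real. After integration by parts in $y$, the contribution of each circle to (4) is the integral of

$$-\left(\frac{2c^2}{p^2}-4\theta\right)v^2-\lambda(v')^2-\lambda(w'+2qv)^2 .$$

Derivatives in the current state contribute a further nonpositive term. Here $2c^2/p^2\ge7/9>4\theta$.

The Hessian is therefore negative semidefinite. Its kernel consists of the directions with $v=0$ and $w$ locally constant. These generate rotations of $F$ on the components of $\mathcal Z$, which preserve $J$. The Hessian is negative definite transverse to this orbit, so $F$ is a local maximum.

The normalised model gives the first circle probability $1/(2+\theta)$. Its error is $\theta/(4+2\theta)\ge1/130$. □

### A.6 Proof of Proposition 4.7

Identify $\mathbb R^m$ with $\mathbb C^{m/2}$, and write $y=s'$. Set $F_j=ce^{iNy_j}$ for $j\le m/2<D$, where $c^2=2(1-\epsilon)/m$. Then $p=1$. We verify stationarity at each fixed $x$.

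The gradient is proportional to $\int\cos y_D\,F\cdot G$. It vanishes because the frequencies $\pm Ne_j\pm e_D$ have total degree $N+1$.

For the Hessian, put $h_j=e^{-iNy_j}G_j$. Its frequencies lie in the cone

$$\Gamma_j=\Big\{\eta:-\eta_j\ge\sum_{l\ne j}|\eta_l|\Big\}.$$

Call $\eta\in\Gamma_j$ *private* if it belongs to none of the other cones $\pm\Gamma_l$, $l\le m/2$. Let $\Sigma$ be the sum of $|\hat h_j(\eta)|^2$ over all $j$ and their private frequencies. Since $F\cdot G=c\operatorname{Re}\sum_jh_j$, Parseval's identity gives

$$\int(F\cdot G)^2\ge c^2\Sigma/2 .$$

Suppose both $\eta$ and $\eta+e_D$ lie in $\Gamma_j$. One of them has a nonzero last coordinate, so $-\eta_j\ge1+\sum_{l\ne j,\,l<D}|\eta_l|$. Both are then private. By Cauchy–Schwarz,

$$\Big|\int\cos y_D\,|G|^2\Big|\le\Sigma .$$

The contribution to (4) is consequently

$$\int(p^*-1)|G|^2-2\int p^*(F\cdot G)^2\le\big(|\beta|-(1-|\beta|)c^2\big)\Sigma\le0.\qquad\square$$

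## B Proofs of the Finite-Sample Results

### B.1 Notations

Constants $c,C$ depend only on $\alpha,\epsilon,B$. Constants $C'$ may also depend on $d$ and $M$. None depends on $m$, $k$ or $T$. Put

$$\varDelta=k^{-2\alpha}+k^d\log(2k/\delta)/T+\zeta .$$

Since $\mathrm{SH}\le1$, we may assume that $\varDelta$ is smaller than any chosen constant of the form $1/C'$.

Choose a smooth even function $\chi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals one near zero. Apply the Fourier multiplier $\chi(\omega/k)$ to $g$, obtaining $g_k\in\mathcal F$. The corresponding kernel has integral one and vanishing higher moments. Taylor's theorem and Parseval's identity give

$$\|g-g_k\|_\infty\le C'k^{-\alpha},\qquad\mathcal E(g_k)\le C'.$$

In particular, we may assume $\sqrt\epsilon/2\le g_k\le2\sqrt B$.

For a field $U\in\mathcal F^{m\times m}$ to be chosen, define

$$e=U-\Phi(F),\qquad u=|f-g_k|+|e|,$$

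$$X_1=\|f-g_k\|^2,\qquad X_2=\|e\|^2,\qquad X_3=k^{-2\alpha}\mathcal E(F).$$

### B.2 A Smooth Test Field

For $\alpha\ge2$ the penalty is not a Dirichlet form. The next lemma replaces Lemma A.3.

**Lemma B.1.** *For every $F\in\mathcal F^m$, there is $U\in\mathcal F^{m\times m}$ such that*

$$X_2+k^{-2\alpha}\mathcal E(U)\le C(X_1+X_3)+C'k^{-2\alpha}.$$

*Proof.* **Step 1: a product estimate.** We recall the Gagliardo–Nirenberg argument to check that its constants are independent of $d$ and $m$. For a vector-valued $C^\alpha$ function $h$ and a direction $v$, put

$$b_j=\|\partial_v^jh\|_{L^{2\alpha/j}},\qquad b_0=\|h\|_\infty .$$

For $1\le j<\alpha$ and $q=2\alpha/j$, integration by parts gives

$$\int|\partial_v^jh|^q\le(q-1)\int|\partial_v^{j-1}h|\,|\partial_v^jh|^{q-2}\,|\partial_v^{j+1}h| .$$

Hölder's inequality yields $b_j^2\le2\alpha\,b_{j-1}b_{j+1}$. Iterating gives $b_j\le Cb_0^{1-j/\alpha}b_\alpha^{j/\alpha}$.

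If $h_1,h_2,h_3$ are bounded by $C$, the Leibniz rule and Hölder's inequality now give

$$\|\partial_v^\alpha(h_1\otimes h_2\otimes h_3)\|^2\le C\sum_i\|\partial_v^\alpha h_i\|^2 .$$

For standard Gaussian $v$, we have $\mathbb E\|\partial_v^\alpha h\|^2=(2\alpha-1)!!\,\mathcal E(h)$. Therefore

$$\mathcal E(h_1\otimes h_2\otimes h_3)\le C\sum_i\mathcal E(h_i).\tag{7}$$

**Step 2: truncate and smooth.** Let $\bar F$ be the pointwise projection of $F$ onto the ball of radius $\sqrt B$. Then $|\bar F-F|\le|f-g|$.

Let $\mathsf H$ be the heat operator with multiplier $e^{-t}$, where $t=|\omega|^2/k^2$. Set

$$\mathsf S=I-(I-\mathsf H)^\alpha,\qquad\tilde F=\mathsf S\bar F .$$

Since $\mathsf H$ is an averaging operator, $\|\tilde F\|_\infty\le2^\alpha\sqrt B$. The multiplier $\sigma$ of $\mathsf S$ satisfies

$$0\le\sigma\le1,\qquad(1-\sigma)^2\le t^\alpha,\qquad t^\alpha\sigma^2\le C .$$

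Writing $\tilde F=\mathsf SF+\mathsf S(\bar F-F)$, we obtain

$$\|\tilde F-F\|^2+k^{-2\alpha}\mathcal E(\tilde F)\le C\big(\|f-g\|^2+X_3\big).\tag{8}$$

**Step 3: multiply and project.** Put $U_0=\tilde F\tilde F^\top/g$ and $U=\Pi U_0$. We have

$$|U_0-\Phi(\tilde F)|=|\tilde F|\,\big||\tilde F|-g\big|/g .$$

The proof of Lemma A.3 shows that $\Phi$ is $\sqrt2$-Lipschitz. Hence

$$|U_0-\Phi(F)|\le C\big(|\tilde F-F|+|f-g|\big).$$

By (7), $\mathcal E(U)\le\mathcal E(U_0)\le C\mathcal E(\tilde F)+C'$. Finally, $\|U-U_0\|^2\le k^{-2\alpha}\mathcal E(U_0)$. Combine these bounds with (8) and $\|f-g\|^2\le2X_1+C'k^{-2\alpha}$. □

### B.3 From Integrals to Samples

Partition $\mathcal Z$ into $(Lk)^d$ equal cubes, where $L$ is an integer. Let $\operatorname{osc}h(z)$ be the diameter of the image under $h$ of the cube containing $z$. Call a function *band-limited* if its frequencies lie in $[-2dk,2dk]^d$.

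**Lemma B.2 (Oscillation).** *There is $C_0=C_0(d,\epsilon,B)$ such that, for all $F\in\mathcal F^m$ and $U\in\mathcal F^{m\times m}$,*

$$\|\operatorname{osc}(f-g_k)\|+\|\operatorname{osc}e\|\le C_0\|u\|/L .$$

*Proof.* Constants hidden by $\lesssim$ in this proof depend only on $d,\epsilon,B$. Choose a Schwartz kernel whose Fourier transform equals one on $[-2d,2d]^d$. Its rescaling to width $1/k$ reproduces every band-limited function, regarded as periodic on $\mathbb R^d$.

Let $w$ be the probability density proportional to $(1+k|y|)^{-d-1}$. Rapid decay of the kernel and its gradient gives

$$|h(z')|+k^{-1}|\nabla h(z')|\lesssim(w*|h|)(z)\qquad\text{when }|z-z'|\le2\pi\sqrt d/k,\tag{9}$$

for every vector-valued band-limited $h$.

Fix $z$ and put $\bar u=(w*u^2)(z)^{1/2}$. We claim that $f-g_k$ and $e$ have Lipschitz constants $\lesssim k\bar u$ on the cube containing $z$. Note that $f+|U|+g_k\lesssim1+u$.

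If $\bar u\ge1$, apply (9) to $F$, $U$ and $g_k$. The claim follows because $|\cdot|$ and $\Phi$ are Lipschitz.

If $\bar u<1$, then (9) shows that $F$ and $g_k$ have size $\lesssim1$ and Lipschitz constants $\lesssim k$ on the cube. The band-limited functions

$$h_1=f^2-g_k^2,\qquad h_2=g_kU-FF^\top=g_ke-(f-g_k)\Phi(F)$$

satisfy $|h_i|\lesssim u(1+u)$. By (9), they have size $\lesssim\bar u$ and Lipschitz constants $\lesssim k\bar u$ there. The claim follows from

$$f-g_k=\frac{h_1}{f+g_k},\qquad e=\frac{h_2+(f-g_k)\Phi(F)}{g_k}.$$

Both oscillations are thus $\lesssim\bar u/L$. Square and integrate, using $\int w*u^2=\|u\|^2$. □

**Lemma B.3 (Concentration).** *Fix $L$ large enough in terms of $d$, and allow $C'$ to depend on $L$. If $\varDelta\le1/C'$, then with probability at least $1-\delta$:*

1. *Every cube $Q$ satisfies $\frac12\epsilon^3\mu(Q)\le\hat\mu(Q)\le2B^3\mu(Q)$.*
2. *Every scalar band-limited $h$ satisfies $|\nu[h]|\le C'\sqrt\varDelta\,\mu[|h|]$.*

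*Proof.* Given $z_1,\dots,z_{t-2}$, the transition $z_t$ has a density in $[\epsilon^3,B^3]$. We treat odd and even indices separately, conditioning in this way.

We use the inequality of Freedman (1975). Suppose martingale differences are bounded by $b$ and have total conditional variance at most $V$. Then their sum has absolute value at most $\sqrt{2Vy}+by$ with probability at least $1-2e^{-y}$. Take $y=\log(8(Lk)^d/\delta)$.

The centred indicator of $z_t\in Q$ has conditional variance at most $B^3\mu(Q)$. Hence $\hat\mu(Q)$ differs from the average of its conditional means by at most $C'\sqrt\varDelta\,\mu(Q)$. This proves the first statement.

For the second, let $\mathcal D$ be the Dirichlet kernel of $[-2dk,2dk]^d$, and set $v(z)=\nu[\mathcal D(z-\cdot)]$. Then $v$ is band-limited, and $\nu[h]=\mu[vh]$ for band-limited $h$. For fixed $z$, the summands of $Tv(z)$ are

$$\frac{\mathcal D(z-z_t)}{p^*(z_t)}-\int\mathcal D\big(z-(x_t,s')\big)\,\mu_S(ds').$$

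They have conditional mean zero. Since $\|\mathcal D\|_\infty=\|\mathcal D\|^2=(4dk+1)^d$, their sizes and conditional variances are at most $C'k^d$. Freedman's inequality gives $|v|\le C'\sqrt\varDelta$ at all cube centres.

By (9), $\|v\|_\infty$ is at most twice the maximum over the centres once $L$ is large. A union bound over cubes, parities and the two statements finishes the proof. □

### B.4 Proof of Theorem 5.2

Work on the event of Lemma B.3, which does not depend on $F$. Take $U=\Pi\Phi(F)$ if $\alpha=1$, and take $U$ from Lemma B.1 otherwise. Apply (6) with $G=g_kI-U$, so that $R=(g_k-g)I-e$.

**Step 1: replace empirical averages.** The bounds on cube masses give

$$\hat\mu[(f-g)^2]\ge\tfrac18\epsilon^3X_1-C\|\operatorname{osc}(f-g_k)\|^2-C'\varDelta,$$

$$C_1\hat\mu[|R|^2]\le8C_1B^3\big(X_2+\|\operatorname{osc}e\|^2\big)+C'm\varDelta .$$

Recall that $8C_1B^3=\kappa/2$.

**Step 2: bound the noise.** The function $W=|G|^2-(m-1)f^2$ is band-limited, and

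$$W=(m-1)(g_k^2-f^2)+(g_k-f)^2-2\langle g_kI-\Phi(F),e\rangle+|e|^2 .$$

Thus $|W|\le Cm\,u(1+u)$, and

$$|\nu[W]|\le C'm\sqrt\varDelta\,\big(\|u\|+\|u\|^2\big).$$

The last term of (6) is at most $Cm\zeta(1+\|u\|^2)$. Also, $\|u\|^2\le2(X_1+X_2)$.

Fix a small constant $\eta>0$, to be chosen in terms of $\alpha,\epsilon,B$. Choose $L$ large using Lemma B.2, and then assume $\varDelta$ is small. Young's inequality turns (6) into

$$cmX_1+\lambda\big((m-1)\mathcal E(F)-\mathcal E(G)\big)\le\tfrac\kappa2X_2+\eta m(X_1+X_2)+C'm\varDelta,\tag{10}$$

where $c$ does not depend on $\eta$.

**Step 3: the case $\alpha=1$.** Here $\mathcal E$ is a Dirichlet form and $\mathcal F$ is spectral with cutoff $k^2$. The decomposition $g_kI-\Phi(F)=G+e$ is orthogonal for $\mathcal E$. Lemma A.3 gives

$$\mathcal E(G)+\mathcal E(e)\le2\mathcal E(F)+C'm,\qquad k^2X_2\le\mathcal E(e)\le2\mathcal E(F).$$

For $m\ge3$, it follows that

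$$(m-1)\mathcal E(F)-\mathcal E(G)\ge\tfrac{m-1}2\,\mathcal E(e)-C'm\ge\tfrac m3k^2X_2-C'm .$$

Substitute this into (10), use $m/3-1/2\ge m/6$, and divide by $m$. We obtain

$$cX_1+\tfrac\kappa6X_2\le\eta(X_1+X_2)+C'\varDelta .$$

For small $\eta$, this gives $X_1\le C'\varDelta$.

**Step 4: the case $\alpha\ge2$.** We have $\mathcal E(G)\le2m\mathcal E(g_k)+2\mathcal E(U)$. Lemma B.1 and (10) give

$$cm(X_1+X_3)\le C(1+\eta m)(X_1+X_3)+C'm\varDelta .$$

Choose $\eta\le c/(4C)$ and $m_0=\max\{3,\lceil4C/c\rceil\}$. Then $X_1\le C'\varDelta$ for all $m\ge m_0$. This rank depends only on $\alpha,\epsilon,B$.

In both cases $\|f-g\|^2\le C'\varDelta$. The theorem follows from (5). □

### B.5 Proof of Corollary 5.3

Apply Theorem 5.2 after every episode with failure probability $\delta/K$. Simultaneously for all $j$, the model fitted after episode $j$ satisfies

$$\int\mathrm{SH}_F\,d\mu_X\le C'(\ell/(jH))^{2\gamma}.$$

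When $jH<\ell$, this bound holds trivially.

Under any $\pi\in\mathcal C$, each state–action pair has density at most $B^2$ in the true MDP. Telescoping the Bellman equations along true trajectories gives

$$|V^\pi_{P_F}-V^\pi_{p^*}|\le H\sum_{h=1}^H\mathbb E^\pi\sqrt{2\,\mathrm{SH}_F(x_h)}\le H^2B\Big(2\int\mathrm{SH}_F\,d\mu_X\Big)^{1/2}.$$

A policy that is optimal in $\mathcal C$ for $P_F$ loses at most twice this amount. Since $\gamma<1/2$, the total regret is at most

$$H+C'H^2\sum_{j<K}\left(\frac{\ell}{jH}\right)^\gamma\le C'H\,T^{1-\gamma}\ell^\gamma.\qquad\square$$
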